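\documentclass[preprint,12pt,a4paper]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\EX}{\mathsf{EX}\,}
\newcommand{\AX}{\mathsf{AX}\,}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\diag}{\mathrm{diag}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\begin{frontmatter}

\title{Matrix Representations of Multi-Valued Temporal Properties:
Expressive Completeness and a Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Ma check generalized possibilistic CTL by means of max-min products
and closures of fuzzy matrices. We ask which temporal properties can be
computed in this way. As in multi-valued model checking, a representation
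must be valid for every De Morgan lattice of degrees, or equivalently for
interval-valued degrees. Over finite structures we prove a dichotomy for the
alternation-free $\mu$-calculus. Either a formula is equivalent to a term in
the operations of Li and Ma, and its model-checking problem is in NL, or its
four-valued model-checking problem is P-complete and its max-min circuits
need depth $n^{\Omega(1)}$. In the second case it has no closed form in
max-min transitive closure logic of any arity. Over countable structures with
finitely many degrees, we prove that the bisimulation-invariant fragment of
max-min unary transitive closure logic is exactly multi-valued propositional
dynamic logic. For degrees in $[0,1]$ alone, we prove the dichotomy for
negation-free formulae.
\end{abstract}

\begin{keyword}
Model checking; generalized possibilistic Kripke structure; matrix
representation; $\mu$-calculus; expressive completeness; dichotomy.
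\end{keyword}
\end{frontmatter}

\section{Introduction}

Model checking decides whether a model of a system satisfies a temporal
specification. If our knowledge of the system is vague, incomplete or drawn
from sources that disagree, then transitions and atomic propositions carry
degrees, and the answer is a degree as well. Multi-valued model checking
takes the degrees from a De Morgan lattice \cite{chechik,bruns}.
Possibilistic model checking takes them from $[0,1]$.

Li and Ma \cite{lima} introduced generalized possibilistic Kripke structures
(GPKS, in short) and the logic GPoCTL. Their method is algebraic. If $P$ is
the transition matrix of a finite GPKS, then the possibility of ``$\Phi$
until $\Psi$'' is
\[
(D_\Phi\circ P)^*\circ D_\Psi\circ r_P,\qquad\text{where}\quad
r_P=P^+\circ\diag(P^+).
\]
For the always operator they found a matrix representation difficult to
obtain, and used a fixpoint iteration. The distinction matters, because a
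fixed matrix expression can be evaluated in $O(\log^2n)$ parallel steps on
$n$ states. The always operator does have such an expression over finite
structures (Example~\ref{ex:always}), but the general question remains.
Which temporal properties have a matrix representation? Would further
operations, such as transposition, matrix complement or Kronecker products,
give more of them?

We study these questions for representations that are valid in every De
Morgan lattice, and obtain two results.

The first (Theorem~\ref{th:finite}) concerns finite structures and the
alternation-free $\mu$-calculus, which contains GPoCTL. Each formula either
can be written with the operations of \cite{lima} alone, or is P-complete to
check and has no max-min circuits of depth $n^{o(1)}$. Thus no formula has
intermediate complexity, and further matrix operations never help. The
circuit bound is unconditional.

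The second (Theorem~\ref{th:countable}) concerns countable structures with
finitely many degrees, and does not restrict alternation. A
bisimulation-invariant property that is expressible by first-order operations
and closures of $S\times S$ matrices is already expressible in multi-valued
propositional dynamic logic (PDL). For $\mu$-calculus formulae, closures of
any arity may be allowed.

The closest earlier work is that of Lutz and Sabellek \cite{lutz}. They
classify ontology-mediated queries in the description logic $\mathcal{EL}$ as
being in AC$^0$, NL-complete or P-complete. In our terms this concerns least
fixpoints with the existential modality only. The idea of extracting a
conjunction gate from a highly branching minimal witness is theirs. We treat
both modalities and nested least and greatest fixpoints, so witnesses contain
cycles.

On the side of expressiveness, the bisimulation-invariant fragments are known
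for monadic second-order logic \cite{jw96}, its weak variants \cite{weak} and
weak chain logic \cite{carreiro}. Classical unary transitive closure logic is
studied in the report \cite{carreiro2}, which we do not use. A classical
equivalence need not survive the passage to non-Boolean degrees, since it
does not control polarities. In the fuzzy setting, Wild et al.\ \cite{wild}
prove an approximate characterization for first-order logic, without
closures. Unlike these characterizations, ours is derived from a lower bound
for monotone circuits \cite{rm}.

Two restrictions should be noted. Over finite structures we do not classify
formulae with fixpoint alternation, and Example~\ref{ex:branch} shows that
the first result cannot hold for them as stated. Our hard instances use four
degrees that do not form a chain. For degrees in $[0,1]$ alone we obtain the
dichotomy only for negation-free formulae (Corollary~\ref{co:chain}).

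The paper is organized as follows. Section 2 recalls structures and formulae.
Section 3 defines matrix representations and states the theorems. Section 4
reduces the problem to Boolean structures. Section 5 constructs simple
witnesses, and Section 6 turns them into matrix terms. Examples are given in
Section 7, followed by a conclusion.

\section{Preliminaries}

\subsection{Degrees and structures}

A \emph{De Morgan lattice} is a bounded distributive lattice with an
order-reversing involution $\neg$. Three examples will be used:

(1) $[0,1]$, with $\neg x=1-x$;

(2) the closed subintervals of $[0,1]$, ordered componentwise, with
$\neg[l,u]=[1-u,1-l]$;

(3) Belnap's lattice $\mathbf B=\{0,1\}^2$, with $\neg(x,y)=(1-y,1-x)$.

\begin{definition}[cf.\ \cite{lima}]
Fix a finite set $AP$ of atomic propositions. A \emph{GPKS} consists of a
countable set $S$ of states, a transition matrix $P$ on $S\times S$ and a
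labeling $L$ on $S\times AP$. The entries of $P$ and $L$ lie in some De Morgan
lattice, and only finitely many distinct degrees occur. The GPKS is
\emph{finite} if $S$ is finite.
\end{definition}

The degrees that occur generate a finite De Morgan lattice, in which we
compute. The initial distribution of \cite{lima} plays no role here.

We write $\circ$ for the join-meet product, $A^*$ for the reflexive
transitive closure, and $A^+=A\circ A^*$. The diagonal matrix of a vector $u$
is $D_u$, and the diagonal of $A$ is $\diag(A)$. Let $r_A$ be the greatest
solution of $x=A\circ x$. If $S$ is finite, every infinite path repeats a
state, so as in \cite[Proposition 3.1]{lima},
\begin{equation}\label{eq:r}
r_A=A^+\circ\diag(A^+).
\end{equation}

Two states are \emph{bisimilar} if they are related by an equivalence, on the
disjoint union of their GPKSs, such that related states $s$ have the same
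labels and the same value of $\bigvee_{t\in C}P(s,t)$ for every class $C$.

\subsection{Fixpoint formulae}

The \emph{formulae} of the $\mu$-calculus are given by
\[
\Phi::=true\mid false\mid a\mid\neg a\mid x\mid\Phi\wedge\Phi\mid
\Phi\vee\Phi\mid\EX\Phi\mid\AX\Phi\mid\mu x.\Phi\mid\nu x.\Phi .
\]
A closed formula denotes a vector $\|\Phi\|$ of degrees, where
$\|a\|=L(\cdot,a)$, $\|\EX\Phi\|=P\circ\|\Phi\|$ and
$\|\AX\Phi\|=\neg(P\circ\neg\|\Phi\|)$.

A formula is \emph{alternation-free} if no variable bound by $\mu$ occurs free
in a $\nu$-subformula, and vice versa. It is \emph{negation-free} if it
contains neither $\mathsf{AX}$ nor a negated proposition. Every GPoCTL formula
translates into an alternation-free one. For example, $r_P=\nu x.\EX x$ and
$Po(\square\Phi)=\nu x.(\Phi\wedge\EX x)$.

\section{Matrix representations}

We define a narrow and a wide notion of matrix representation. The narrow one
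has only the operations of \cite{lima}.

\begin{definition}
\emph{Regular terms} $u$ and their matrices $A$ are given by
\[
u::=true\mid a\mid\neg u\mid u\wedge u\mid A\circ u\mid r_A,\qquad
A::=P\mid D_u\mid A\vee A\mid A\circ A\mid A^* .
\]
A \emph{PDL term} is a regular term without $r$.
\end{definition}

Regular terms are the multi-valued form of PDL with Streett's repeat operator
\cite{streett}. Each of them translates into a $\mu$-calculus formula in the
usual way.

\begin{definition}
A \emph{closed form of arity $k$} is an expression with one free state
variable, built from $P(x,y)$, $L(x,a)$ and $x=y$ by $\wedge$, $\neg$, the
quantifier $\bigvee_x$, and closures. A closure takes an expression
$\varphi(\bar x,\bar y)$, where $\bar x$ and $\bar y$ have the same length at
most $k$, regards it as a matrix $A$, and returns an entry
$A^*(\bar u,\bar v)$. Other free variables of $\varphi$ are parameters.
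\end{definition}

Arity one covers all expressions in products, closures, diagonals,
transposes, and entrywise meets and complements. Higher arities cover
Kronecker products as well.

A \emph{max-min circuit} has inputs $P(s,t)$, $L(s,a)$, $0$, $1$, binary gates
$\wedge,\vee$, and gates $\neg$. Equivalence of expressions and correctness of
circuits always refer to all De Morgan lattices. The \emph{model-checking
problem} of a fixed formula $\Phi$ asks, for a finite $\mathbf B$-valued GPKS
and a state $s$, whether the first coordinate of $\|\Phi\|(s)$ is $1$.

\begin{theorem}\label{th:finite}
For an alternation-free formula $\Phi$, the following are equivalent.

(1) Over finite GPKSs, $\Phi$ is equivalent to a regular term.

(2) Over finite GPKSs, $\Phi$ is equivalent to a closed form of some arity.

(3) On GPKSs with $n$ states, $\|\Phi\|(s)$ has max-min circuits of depth
$n^{o(1)}$.

\noindent If these conditions hold, the model-checking problem of $\Phi$ is in
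NL. If they fail, it is P-complete under logspace reductions, and the circuits
need depth $n^{\Omega(1)}$.
\end{theorem}

\begin{theorem}\label{th:countable}
For a closed form $\varphi$ of any arity, the following are equivalent over
all GPKSs, finite or countably infinite.

(1) $\varphi$ is equivalent to a PDL term.

(2) $\varphi$ is equivalent to a $\mu$-calculus formula.

\noindent If $\varphi$ has arity one, they are also equivalent to:

(3) $\varphi$ takes equal values at bisimilar states.
\end{theorem}

\section{Reduction to Boolean structures}

\subsection{Structures with two relations}

A \emph{structure} $G$ has a countable set of vertices, a root, and two
independent relations, the \emph{E-edges} and the \emph{A-edges}. Each vertex
is labeled by an arbitrary set of literals $a,\neg a$. We write $(G,v)$ for
$G$ with root $v$.

A structure is the same thing as a $\mathbf B$-valued GPKS with a chosen
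state. If $P(s,t)=(x,y)$, then $(s,t)$ is an E-edge iff $x=1$, and an A-edge
iff $y=1$. If $L(s,a)=(x,y)$, then $s$ carries $a$ iff $x=1$, and carries
$\neg a$ iff $y=0$.

An expression \emph{holds} in $G$ if the first coordinate of its value at the
root is $1$. Then $\mathsf{EX}$ and $\mathsf{AX}$ have their classical meaning
along E-edges and A-edges respectively, and bisimilarity is classical
bisimilarity for the two relations. The following reduction is standard (cf.\
\cite{bruns}).

\begin{lemma}\label{le:cut}
Two formulae, terms or closed forms are equivalent over all (finite) GPKSs iff
they hold in the same (finite) structures.
\end{lemma}

\begin{proof}
Let $F$ be a prime filter of a finite De Morgan lattice. The map
$d\mapsto([d\in F],[\neg d\notin F])$ is a homomorphism into $\mathbf B$. The
first coordinates of these maps separate the degrees. Since the lattice is
finite, the maps preserve arbitrary joins and meets. Hence they commute with
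quantifiers, closures and transfinite fixpoint iteration.
\end{proof}

The map $[l,u]\mapsto([l\ge\frac12],[u>\frac12])$ is a homomorphism from the
intervals with endpoints in $\{0,\frac12,1\}$ onto $\mathbf B$. So validity for
interval-valued degrees already implies validity for all De Morgan lattices.

By induction, the first coordinate of a closed form is given by a classical
transitive closure formula of the same arity. This formula is
\emph{monotone}: it stays true when E-edges or literals are added, or A-edges
are removed.

The \emph{dual} $G^d$ of $G$ exchanges E-edges with A-edges, and a vertex
carries a literal in $G^d$ iff it lacks the opposite literal in $G$. For a
class $X$ of structures put $X^d=\{G:G^d\notin X\}$. If a term $u$ defines $X$,
then $\neg u$ defines $X^d$.

\subsection{Types and profiles}

We use the following standard facts \cite{kvw,gtw}. Every formula is
equivalent to an \emph{automaton}, and conversely. An automaton has a finite
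set $Q$ of states, an initial state, and priorities $\Omega:Q\to\{0,\dots,d\}$.
For each $q$ it has a positive Boolean combination $\delta(q)$ of literals,
$\EX q'$ and $\AX q'$.

In the acceptance game, Eve resolves $\vee$ and $\mathsf{EX}$, and Adam resolves
$\wedge$ and $\mathsf{AX}$. Eve wins an infinite play if the largest priority
seen infinitely often is even. Winning strategies can be taken positional. An
alternation-free formula has a \emph{weak} automaton, that is, one in which no
transition increases the priority.

Fix an automaton. The \emph{type} $\tp(G)$ is the set of states from which Eve
wins at the root. A \emph{property} is a class of the form
$\{G:\tp(G)\in\mathcal U\}$, where $\mathcal U\subseteq2^Q$ is upward closed.
There are finitely many properties. If $X$ is one, then $X^d$ is a property of
the dual automaton, which is weak if the original one is.

A \emph{context} $C$ is a finite structure with some dangling edges, and $C[N]$
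is obtained by directing these edges to the root of a disjoint structure $N$.

A \emph{piece} is a finite structure with a distinguished \emph{exit} $z$ that
has no outgoing edges. A play that reaches $z$ in state $q'$ stops with
\emph{outcome} $(q',p)$, where $p$ is the largest priority seen. The
\emph{profile} of the piece maps each set $O$ of outcomes to the set of states
from which Eve, starting at the root, can force a win or an outcome in $O$
(cf.\ \cite{bdk}). There are finitely many profiles, and we order them
pointwise. For a piece $N$ with root different from $z$, let $N^\infty$ be
obtained by redirecting the edges into $z$ to the root.

\begin{lemma}\label{le:comp}
(a) For a given label, the profile at a vertex other than $z$ is a monotone
function of two arguments: the union of the profiles at its E-successors, and
the intersection of those at its A-successors. The same holds for types.

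(b) $\tp(N^\infty)$ is a monotone function of the profile of $N$.

(c) $\tp(C[N])=f_C(\tp(N))$ for a monotone map $f_C:2^Q\to2^Q$. Suppose that
$C$ has just one dangling edge, and we replace it by edges to several
structures. Then the type is $f_C$ of the union of their types if the edge is
an E-edge, and of the intersection if it is an A-edge.
\end{lemma}

\begin{proof}
(a) Evaluate $\delta(q)$, replacing $O$ at the successors by
$\{(q',p):(q',\max(p,\Omega(q)))\in O\}$.

(b) Let the profile of $N'$ dominate that of $N$, and let Eve have a winning
strategy in $N^\infty$. A round of play ends when an edge into the exit is
used. While playing in $(N')^\infty$, Eve maintains a shadow play in $N^\infty$
that follows her strategy. At the start of a round, let $O$ be the set of
outcomes that her strategy allows in the next shadow round. She can force a
win or an outcome in $O$ in $N$, hence also in $N'$. She does so, and extends
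the shadow play by a round with the same outcome. If there are infinitely many
rounds, both plays have the same largest priority in each round, so she wins.

(c) Let $f_C(\sigma)$ be the set of states from which Eve wins in $C$, when a
move along a dangling edge into state $q$ is declared winning iff
$q\in\sigma$.
\end{proof}

If $C$ has a single dangling edge and $X$ is a property, then
$\{N:C[N]\in X\}$ is a property, called a \emph{residual} of $X$. It is an
\emph{E-residual} or an \emph{A-residual} according to the kind of the edge. A
residual of a residual is a residual. The A-residuals of $X^d$ are the duals of
the E-residuals of $X$.

\subsection{Hard properties}

\begin{definition}
A property $X$ is \emph{hard} if, from each monotone Boolean circuit $K$ of
fan-in two, one can compute in logarithmic space a structure with $O(|K|)$
vertices as follows. Some edges are marked by an input $x_i$. A marked E-edge
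is present iff $x_i=1$, and a marked A-edge is present iff $x_i=0$. The
structure belongs to $X$ iff $K(x)=1$.
\end{definition}

If a residual of $X$ is hard, then $X$ is hard. If $X^d$ is hard, then $X$ is
hard too, as one sees by dualizing the circuit.

\begin{lemma}\label{le:hard}
Suppose that $\Phi$ defines a hard property. Then its model-checking problem
is P-complete, its max-min circuits need depth $n^{\Omega(1)}$, and it has no
closed form over finite GPKSs.
\end{lemma}

\begin{proof}
The problem is in P for each fixed formula, and the monotone circuit value
problem is P-hard \cite{gold}.

By Raz and McKenzie \cite{rm}, there are monotone functions of $m$ variables
with monotone circuits $K$ of size $m^{O(1)}$ and monotone depth
$m^{\Omega(1)}$. Apply a max-min circuit for $\Phi$ to the structure associated
with $K$, padded with isolated states. Push the negations to the inputs and
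take first coordinates. Each input becomes a constant or some $x_i$. We obtain
a monotone circuit for the same function as $K$, of no greater depth.

Finally, by repeated squaring, a closed form has max-min circuits of depth
$O(\log^2n)$.
\end{proof}

\section{Witnesses of bounded rank}

A \emph{skeleton} of a finite structure $G$ is a rooted digraph $D$ with a map
$\pi:D\to G$ that sends the root to the root and edges to E-edges. We regard
$D$ as a structure. Its edges are its E-edges. A vertex $x$ has the label of
$\pi(x)$, and has A-edges to the A-successors of $\pi(x)$ in a separate copy of
$G$. Skeletons are finite unless stated otherwise.

\begin{definition}
No digraph has rank at most $0$. A rooted digraph has \emph{rank at most
$j+1$} if it consists of a \emph{spine} and of disjoint digraphs of rank at
most $j$. The spine is a finite path or a lasso starting at the root. Each of
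the other digraphs is attached by one edge from the spine to its root.
\end{definition}

Attaching digraphs of rank at most $j$ to any vertices of a digraph of rank at
most $i$ gives rank at most $i+j$.

In a finite tree, the \emph{Strahler number} of a leaf is $1$. That of an
inner vertex is the maximum over its children, increased by one if the maximum
is attained at least twice. A tree with Strahler number at most $s$ has rank
at most $s$, with paths as spines. A tree with Strahler number greater than $s$
contains a subdivided complete binary tree with $s$ levels of branching
vertices.

The next lemma shows that a finite tree inside a model can always be thinned,
even if cycles pass through it.

\begin{lemma}\label{le:prune}
There is a number $s$, computable from the automaton, such that the following
holds for every property $X$ that is not hard. Let $H\in X$ be finite, and let
$T$ be a tree of E-edges in $H$, with root $t$. Suppose that each vertex of $T$
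other than $t$ has only one incoming edge in $H$ and is not the root of $H$.
Then subtrees of $T$ can be deleted so that $H$ stays in $X$ and the remaining
tree has Strahler number at most $s$.
\end{lemma}

\begin{proof}
Let $k$ be the number of profiles, $c=k2^k$ and $s=c+2$. Delete subtrees as
long as $H$ stays in $X$. Suppose that the remaining tree, again called $T$,
has Strahler number greater than $s$. We show that $X$ is hard.

Redirect all edges into $t$ to a new exit $z$. For $x\in T$, let $N_x$ be the
resulting piece with root $x$, and let $a_x$ be its profile. If $t$ is the root
of $H$, then $H$ is $N_t^\infty$. Otherwise $H$ is bisimilar to
$C[N_t^\infty]$, where $C$ is $H$ without $T$. Suppose that we replace $N_x$
inside $N_t$ by another piece. By Lemma~\ref{le:comp}, membership of the result
in $X$ depends only on the profile of that piece, and does so monotonically.

For an inner vertex $x\ne t$, let $F_x$ be the set of profiles $b\le a_x$ of
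pieces whose substitution for $N_x$ gives a structure outside $X$. This set is
nonempty, because deleting a child of $x$ produces such a piece. Color $x$ by
the pair $(a_x,F_x)$. There are at most $c$ colors.

The tree contains a subdivided complete binary tree that avoids $t$ and has
$c+1$ levels of branching vertices. Some branching vertex $x$ has its own color
at branching vertices $y,y'$ on both sides below it. Otherwise we could descend
$c$ times, each time to a side that lacks the current color, and no color would
remain. Write $(a,F)$ for the common color of $x,y,y'$.

Leave the tree edges into $y$ and $y'$ dangling in $N_x$. This defines a
monotone binary operation $g$ on profiles, with $g(a,a)=a$. Put
$\ell_1(b)=g(b,a)$ and $\ell_2(b)=g(a,b)$. Substituting $b$ at $y$ has the same
effect as substituting $\ell_1(b)$ at $x$. Hence $\ell_1(F)\subseteq F$, and
likewise $\ell_2(F)\subseteq F$.

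Let $\mathcal S$ be the finite semigroup of maps generated by $\ell_1,\ell_2$
on the profiles of pieces that lie below $a$. Its elements fix $a$ and preserve
$F$. Each is realized by a piece with one dangling E-edge. Let $e$ be an
idempotent in the minimal ideal of $\mathcal S$. Then $e\mathcal Se$ is a group
with identity $e$, so there are $m_1,m_2\in e\mathcal Se$ with $e\ell_im_i=e$.
Choose $b\in e(F)$. Then $b\in F$ and $e(b)=b$.

We represent \emph{true} by the profile $a$, and \emph{false} by any profile at
most $b$. The gates are as follows.

(1) The operation $(u,v)\mapsto e(g(m_1u,m_2v))$ sends $(a,a)$ to $a$, and both
$(b,a)$ and $(a,b)$ to $b$. By monotonicity it is a conjunction gate.

(2) Double the dangling edge of the piece for $e$. By Lemma~\ref{le:comp}(a),
the result has profile $a$ if one argument is true, and profile at most $b$ if
both are false. It is a disjunction gate.

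(3) For an input $x_i$, take a disjunction of two fixed pieces with profiles
$b$ and $a$, and mark the edge to the second by $x_i$.

Connect copies of these gates as in $K$, identify all exits, and substitute the
output for $N_x$. Sharing a gate among several parents does not change its
profile. The resulting structure belongs to $X$ iff $K(x)=1$.
\end{proof}

Greatest fixpoints need infinite witnesses, to which this lemma does not apply
directly. We first make the witness thin over long stretches, and then close
these stretches into lassos.

\begin{lemma}\label{le:weak}
Let $X$ be a property of a weak automaton, and suppose that $X$ is not hard.
Then every finite $G\in X$ has a skeleton in $X$ of rank at most $2(d+1)s$.
\end{lemma}

\begin{proof}
\emph{Step 1: a locally thin skeleton.} Put $m=|G|\,2^{|Q|}$ and $n=sm$. For
each vertex $u$ of $G$, let $T_u$ be the tree of E-paths from $u$ of length at
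most $n$. Give each vertex $x$ of depth $n$ an edge to the root of $T_{u'}$, for
every E-successor $u'$ of $\pi(x)$. Rooted at the tree of the root of $G$, this
is a skeleton bisimilar to $G$. Apply Lemma~\ref{le:prune} to the trees $T_u$
one after another. We obtain a skeleton $H\in X$ in which each $T_u$ has
Strahler number at most $s$. For $x\in H$, write $\tp(x)=\tp(H,x)$.

\emph{Step 2: closing lassos.} Call two vertices of $H$ \emph{alike} if they
have the same image in $G$ and the same type. There are at most $m$ classes. An
\emph{imitation} of $x\in H$ is a finite rooted digraph $B$ with a map
$h:B\to H$ such that:

(i) $h$ sends the root to $x$, and $\pi h$ sends edges to E-edges of $G$;

(ii) for each $b\in B$ and each successor $y$ of $h(b)$ in the digraph $H$,
there is a successor $b'$ of $b$ such that $h(b')$ and $y$ are alike.

We claim that a vertex $x\in T_u$ with Strahler number at most $j$ and depth at
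most $n-jm$ has an imitation of rank at most $j$. Each vertex has at most one
child with its own Strahler number. Follow these children from $x$ until there
is none, or until the next one is alike to a vertex already passed. In the
second case, close the path into a lasso. The resulting spine has at most $m$
vertices, all of depth less than $n$. Their remaining children have Strahler
number at most $j-1$ and depth at most $n-(j-1)m$. Attach their imitations,
which exist by induction.

In particular, the root of each $T_u$ has an imitation of rank at most $s$.
Hence every $x\in H$ has an imitation that consists of a finite tree with
digraphs of rank at most $s$ attached. Indeed, take the subtree below $x$, and
attach an imitation along each edge that leaves it.

\emph{Step 3: induction on priorities.} For $x\in H$ and $0\le p\le d$, we build
a skeleton $D_p(x)$ of $(G,\pi(x))$. Its type will contain every state of
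$\tp(x)$ with priority at most $p$.

If $p$ is odd, start with the unfolding of the digraph $H$ from $x$ to depth
$|H||Q|$. If $p$ is even, start with the imitation of $x$ from Step 2. In both
cases each vertex $b$ represents a vertex $h(b)$ of $H$. If $p>0$, attach to
each $b$ a fresh copy of $D_{p-1}(y)$ for every successor $y$ of $h(b)$.

At a vertex $b$, in a state of $\tp(h(b))$, Eve plays as a fixed positional
winning strategy does at $h(b)$. If the play takes an A-edge, it reaches a
position in $G$ that she wins. If she takes an E-edge into a state of priority
less than $p$, she enters the appropriate $D_{p-1}(y)$ and wins by induction.

By weakness, all other E-moves lead from priority $p$ to priority $p$. If $p$
is even, she can make them forever by (ii), and such a play is winning. If $p$
is odd, no position of $H$ repeats during these moves, since otherwise Adam
could repeat the cycle forever. So the unfolding is deep enough.

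\emph{Step 4: final pruning.} For the root $x$ of $H$, the skeleton $D_d(x)$
belongs to $X$. It is built from layers, nested at most $2(d+1)$ deep. Each
layer is a finite tree or a digraph of rank at most $s$. Apply
Lemma~\ref{le:prune} to the tree layers one after another. Afterwards every
layer has rank at most $s$, and the bound follows.
\end{proof}

For Theorem~\ref{th:countable} we replace weakness by a topological
hypothesis. Call a property \emph{Borel} if its members with vertex set
$\mathbb N$ and root $0$ form a Borel set in the product space of edge
relations and labelings. Duals and residuals of Borel properties are Borel. A
property defined over all structures by a closed form is Borel, because
quantifiers and closures are countable unions.

\begin{lemma}\label{le:borel}
Let $X$ be a Borel property that is not hard. Then every finite $G\in X$ has a
skeleton in $X$ that is a finite tree with Strahler number at most $s$.
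\end{lemma}

\begin{proof}
For a linear order $I$ on $\mathbb N$, let $T^I$ be the following countable
skeleton. Its vertices are the E-paths from the root of $G$ whose steps are
numbered by an $I$-decreasing sequence. Its edges extend a path by one step.
After adding unreachable vertices, all $T^I$ have the same vertex set, and
$I\mapsto T^I$ is continuous. So the set of orders $I$ with $T^I\in X$ is Borel.

This set contains every order with an infinite decreasing sequence, since Eve
can copy her strategies from $G$ along that sequence. The set of well-orders is
not Borel \cite{kechris}. Hence $T^I\in X$ for some well-order $I$.

This tree has no infinite branch. At each vertex, and for each $q\in Q$, keep
one child whose type contains $q$, if there is one. By Lemma~\ref{le:comp}(a)
and well-founded induction, no type decreases. The remaining tree is finite by
K\H{o}nig's lemma. Now apply Lemma~\ref{le:prune}.
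\end{proof}

\section{From witnesses to matrix representations}

In this section a term \emph{defines} a property if they agree on finite
structures. A skeleton simplifies only the E-edges. The next lemma expresses
the role of the A-edges through residuals.

\begin{lemma}\label{le:term}
Suppose that each finite member of a property $X$ has a skeleton in $X$ of rank
at most $k$, and that regular terms define all A-residuals of $X$. Then a
regular term defines $X$. If all spines are paths and the residuals are defined
by PDL terms, then a PDL term defines $X$.
\end{lemma}

\begin{proof}
Let $U$ range over the unions of intersections of A-residuals of $X$, including
the empty union and the empty intersection. Each $U$ is a property defined by a
term. Fix a finite set $R_U$ of finite members of $U$ that represents every type
of a finite member of $U$.

A \emph{letter} is a pair $(\lambda,U)$, where $\lambda$ is a set of literals.
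A vertex \emph{meets} it if it carries $\lambda$ and all its A-successors lie in
$U$. A term expresses this condition, since $\AX u=\neg(P\circ\neg u)$. A
digraph whose vertices have letters is regarded as a structure: a vertex with
letter $(\lambda,U)$ has label $\lambda$ and A-edges to the members of $R_U$.

Let $D\in X$ be a skeleton of $G$. Write $N\preceq N'$ if every A-residual of
$X$ that contains $N$ contains $N'$. Give $x\in D$ the letter $(\lambda,U)$,
where $\lambda$ is its label and $U$ consists of all $N'$ such that
$N\preceq N'$ for some A-successor $N$ of $x$. Then $\pi(x)$ meets this letter.

We claim that the lettered digraph is in $X$. Add to $D$ the A-edges to the
members $N'$ of the sets $R_U$, one at a time. Each new edge, left dangling,
determines an A-residual of $X$. Directing it to a copy of an existing
A-successor $N\preceq N'$ gives a bisimilar structure. So this residual contains
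$N$, and hence $N'$. Thus each addition preserves membership in $X$. Removing
the original A-edges at the end preserves it as well.

We now construct terms $\theta_{j,\sigma}$, for $\sigma\subseteq Q$, such that
for every finite $G$:

(a) if $\theta_{j,\sigma}$ holds in $G$, then $\sigma\subseteq\tp(G)$;

(b) if a lettered digraph $D$ of rank at most $j$ maps to $G$ as a skeleton,
all its letters are met, and $\sigma\subseteq\tp(D)$, then $\theta_{j,\sigma}$
holds in $G$.

Put $\theta_{0,\sigma}=false$. For the induction step, consider nonempty finite
or infinite words over the finite alphabet of triples $w=(\lambda,U,\rho)$ with
$\rho\subseteq Q$. The automaton plays on such a word as follows. Literals are
evaluated in $\lambda$. The atom $\AX q$ is true iff $q$ belongs to the type of
every member of $R_U$. At $\EX q$, Eve wins if $q\in\rho$; otherwise play moves
to the next position, and she loses if there is none.

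This is an alternating parity word automaton. Hence the set of words on which
Eve wins from every state of $\sigma$ is a finite union of languages $Vw$ and
$VW^\omega$, where $V,W$ are regular and $W$ omits the empty word \cite{gtw}.

Let $u_w$ be the conjunction of the term for ``meets $(\lambda,U)$'' and the
terms $P\circ\theta_{j,\{q\}}$ for $q\in\rho$. From a regular expression for
$V$, obtain a matrix $\widehat V$ by replacing each $w$ by $D_{u_w}\circ P$. Let
$\theta_{j+1,\sigma}$ be the disjunction of the corresponding terms
\[
\widehat V\circ u_w\qquad\text{and}\qquad \widehat V\circ r_{\widehat W}.
\]
It holds iff some E-path from the root satisfies the successive tests $u_w$ of
a word in the language.

For (a), Eve copies her strategy from that word. When she wins through
$q\in\rho$, the induction hypothesis gives an E-successor from which she wins.
After an A-move, the new vertex has the type of a member of $R_U$, so she wins
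there too. For (b), read the word along the spine of $D$. At each vertex take
for $\rho$ the union of the types of the attached digraphs.

Finally, $X$ is defined by the disjunction of the terms $\theta_{k,\sigma}$ over
the types $\sigma$ of its finite members. If all spines are paths, the
languages $VW^\omega$ can be omitted.
\end{proof}

It remains to show that the recursion through residuals terminates.

\begin{proposition}\label{pr:main}
Let $X$ be a property that is not hard. If the automaton is weak, then a
regular term defines $X$. If $X$ is Borel, then a PDL term defines $X$. The size
of the term is bounded by a computable function of the automaton.
\end{proposition}

\begin{proof}
Let $\mathcal C$ consist of $X$ and its residuals. No member of $\mathcal C$, or
dual of a member, is hard. So Lemma~\ref{le:weak} or Lemma~\ref{le:borel}
applies to each of them. By Lemma~\ref{le:term}, a member $Y$ is definable if
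all its A-residuals are. Applying the same lemma to $Y^d$ and negating the
term, $Y$ is also definable if all its E-residuals are.

Mark the members of $\mathcal C$ that contain all finite structures or none.
Then repeatedly mark each member whose A-residuals are all marked, or whose
E-residuals are all marked. This stops after at most $|\mathcal C|$ rounds. Each
round increases the size of the terms in a computably bounded way. It therefore
suffices to show that $X$ gets marked.

Suppose not. Every unmarked member has an unmarked A-residual and an unmarked
E-residual. Take them alternately, starting from $X$. Since $\mathcal C$ is
finite, some unmarked $Y$ equals its own residual under a composite context
\[
C=C_1[C_2[\cdots C_{2i}[\cdot]\cdots]],\qquad i\ge1,
\]
in which the dangling edges of $C_1,C_2,\dots$ are alternately A-edges and
E-edges. Replacing $C$ by a power, we may assume that $e=f_C$ is idempotent.

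Let $\bot$ be a single vertex with empty label, an A-loop and no E-edge, and let
$\top=\bot^d$. Every type lies between $\tp(\bot)$ and $\tp(\top)$. As $Y$ is
unmarked, $\top\in Y$ and $\bot\notin Y$. Put $a=e(\tp(\top))$ and
$b=e(\tp(\bot))$. Then $b\subseteq a$, $e(a)=a$ and $e(b)=b$. Structures of type
$a$ lie in $Y$, and structures of type $b$ do not.

Represent true by $a$ and false by $b$. Double the last dangling edge of $C$,
which is an E-edge. By Lemma~\ref{le:comp}(c), this gives a disjunction gate.
Next, double instead the A-edge leaving $C_1$, together with everything below
it. On arguments from $\{a,b\}$ the two copies have comparable types, and the
smaller one counts. This gives a conjunction gate. Inputs are treated as in
Lemma~\ref{le:prune}. Hence $Y$ is hard, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
Equation~(\ref{eq:r}) gives (1)$\Rightarrow$(2), and repeated squaring gives
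(2)$\Rightarrow$(3). If (1) fails, then $\Phi$ is hard by
Proposition~\ref{pr:main} and Lemma~\ref{le:cut}. Lemma~\ref{le:hard} then
refutes (3) and gives both lower bounds. If (2) holds, model checking amounts to
evaluating a fixed classical transitive closure formula. This is in NL, because
NL is closed under complement \cite{imm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:countable}]
The implication (1)$\Rightarrow$(2) is the usual translation. For
(2)$\Rightarrow$(3), the homomorphisms of Lemma~\ref{le:cut} preserve
bisimilarity, and classical formulae are invariant under it.

\emph{(2)$\Rightarrow$(1).} The formula defines a Borel property, which is not
hard by Lemma~\ref{le:hard}. By Proposition~\ref{pr:main} it agrees with a PDL
term on finite structures. The classical $\mu$-calculus has the finite model
property \cite{se}, so they agree on all structures. Now use
Lemma~\ref{le:cut}.

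\emph{(3)$\Rightarrow$(2).} On structures, $\varphi$ is a monadic second-order
formula, since its arity is one. We use the results of Janin and Walukiewicz
\cite{jw95,jw96}. For each such formula there is a disjunctive automaton that
accepts $G$ iff the $\omega$-expansion of $G$ satisfies the formula. The
$\omega$-expansion is a countable tree bisimilar to $G$. So by (3) this
automaton defines $\varphi$.

Each of its transitions is a disjunction of clauses $(\lambda,S,S')$. A clause
requires the label to be exactly $\lambda$. It also requires that the
E-successors be covered by the states in $S$: each successor is assigned a state
of $S$, and each state of $S$ is used. Likewise, the A-successors must be covered
by $S'$. Remove the clauses that mention a state accepting no structure.
Following D'Agostino and Hollenberg \cite{dh}, weaken each remaining clause to
\[
\textstyle\bigwedge\lambda\ \wedge\ \bigwedge_{q\in S}\EX q\ \wedge\
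\AX\bigvee S'.
\]
The weakened automaton is equivalent to a formula $\Phi$ of Section 2, and
$\varphi$ implies $\Phi$.

Conversely, let $\Phi$ hold in $G$. Unfold a winning strategy of Eve into a tree
of plays. At a vertex where she chooses $(\lambda,S,S')$, put the label
$\lambda$, one E-child for each $q\in S$, and one A-child for each A-successor in
$G$. For each $q\in S'$, also add an A-edge to a fresh structure accepted from
$q$. The original automaton accepts the result, so $\varphi$ holds in it.

Add an unreachable copy of $G$, which preserves $\varphi$ by (3). Then delete the
A-edges to the fresh structures. Give each play vertex the full label of its
image in $G$, and E-edges to the E-successors of that image in the new copy. By
monotonicity $\varphi$ still holds. The structure is now bisimilar to $G$, so
$\varphi$ holds in $G$. Lemma~\ref{le:cut} completes the proof.
\end{proof}

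\begin{corollary}
It is decidable whether an alternation-free formula satisfies the conditions of
Theorem~\ref{th:finite}. It is also decidable whether an arbitrary formula has a
closed form over all GPKSs.
\end{corollary}

\begin{proof}
By the proofs above and the size bound in Proposition~\ref{pr:main}, it suffices
to compare the formula with finitely many regular terms or PDL terms. Each
comparison is an equivalence test in the classical $\mu$-calculus, which is
decidable \cite{se}.
\end{proof}

\begin{corollary}\label{co:chain}
For negation-free, alternation-free formulae, Theorem~\ref{th:finite} remains
true when all GPKSs take their degrees in $[0,1]$. Model checking then means
deciding whether $\|\Phi\|(s)\ge\frac12$.
\end{corollary}

\begin{proof}
Only the lower bounds need an argument. In a hard instance, delete all A-edges
and add all negative literals. This does not affect $\Phi$. The degrees are now
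$(0,0)$ and $(1,0)$. These are the images of $0$ and $\frac12$ under the
embedding of the De Morgan chain $\{0,\frac12,1\}$ into $\mathbf B$. So the proof
of Lemma~\ref{le:hard} applies.
\end{proof}

\section{Illustrative examples}

Consider a thermostat with propositions $h$ (heating), $c$ (cooling) and
$\mathit{off}$.

\begin{example}\label{ex:always}
The possibility that heating continues forever is the regular term
$Po(\square h)=r_{D_h\circ P}$. By (\ref{eq:r}) it has a closed form over finite
GPKSs.

Over countable GPKSs it has none. Otherwise it would be Borel and not hard. By
Lemma~\ref{le:borel}, a single vertex with label $h$ and an E-loop would then
have a finite tree as a witness, which is impossible.
\end{example}

\begin{example}
The formula
\[
\mu x.\ \mathit{off}\vee(\EX(h\wedge x)\wedge\EX(c\wedge x))
\]
says that the system can be shut down whichever mode is requested at each step.
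It is hard.

To see this, represent each gate of a circuit by two vertices, labeled $h$ and
$c$. Both vertices of a conjunction have E-edges to the $h$-vertex of its first
argument and to the $c$-vertex of its second. Those of a disjunction have E-edges
to all four vertices of its arguments. Those of an input have marked E-edges to
two vertices labeled $\{h,\mathit{off}\}$ and $\{c,\mathit{off}\}$. Hence this
formula has no matrix representation, even for degrees in $[0,1]$.
\end{example}

\begin{example}\label{ex:branch}
The formula
\[
\Theta=\nu x.\mu y.\ (\EX(h\wedge x)\wedge\EX(c\wedge x))\vee\EX y
\]
says that a choice between heating and cooling can be offered again and again.
It is not alternation-free. Over finite GPKSs it has the closed form
\[
P^*\circ\bigl(\diag(P\circ D_h\circ P^*)\wedge\diag(P\circ D_c\circ P^*)\bigr).
\]
Indeed, a vertex with both kinds of loops makes $\Theta$ true on its strongly
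connected component. Conversely, consider the E-graph induced by the vertices
that satisfy $\Theta$. Each of its bottom components contains such a vertex.

However, no regular term defines $\Theta$. On structures without A-edges, the
second coordinate of every matrix in a term is diagonal. So there a term is
equivalent to one built from constants and literals by $\wedge$, $\vee$,
$A\circ u$ and $r_A$, with no other negations. By induction, every finite model
of such a term has a skeleton of finite rank that satisfies it.

Now take two vertices labeled $\{h\}$ and $\{c\}$, with all four E-edges. This
structure satisfies $\Theta$. In a skeleton of finite rank every strongly
connected component is a single vertex or a simple cycle, so $\Theta$ fails
there. Thus Theorem~\ref{th:finite} needs its hypothesis on alternation.
\end{example}

\section{Conclusion}

We characterized the temporal properties that have a matrix representation
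valid for all De Morgan lattices. Over finite structures, an alternation-free
formula has one exactly when it can be written with the operations of Li and Ma.
Every other alternation-free formula is P-complete to check and needs max-min
circuits of polynomial depth. Over countable structures with finitely many
degrees, the bisimulation-invariant closed forms of arity one are exactly the PDL
terms.

Two questions remain. The first is whether the NL/P dichotomy over finite
structures extends to formulae with alternation; Example~\ref{ex:branch} shows
that regular terms would no longer suffice. The second is to classify formulae
with negation when the degrees are restricted to a chain. In that case E-edges
and A-edges cannot be varied independently, and our gates are not available.

\end{document}
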